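\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hg}{\widehat{\nabla}\Phi}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On a Simpler Convergence Proof for Hessian-Free Bilevel Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bilevel optimization underlies many learning tasks, and Hessian-free methods reduce its cost. Sow, Ji and Liang introduced two such methods, PZOBO and PZOBO-S, which estimate the response Jacobian by comparing two inner optimization paths. Their analysis follows the Jacobian of the inner iterates toward its limit, separately for each method, and compares it with a Gaussian smoothing. We give one short, self-contained proof of both convergence theorems that needs neither step. The algorithms are nearly unbiased stochastic gradient methods for the unrolled objective. This objective is smooth uniformly in the number of inner steps, and its \emph{values} are close to those of the true objective. Landau's inequality then shows that the \emph{gradients} are close too. We obtain the stated rates in full, with explicit constants and for a wider range of parameters.
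\end{abstract}

\section{Introduction}

In meta-learning and hyperparameter optimization, one tunes a variable $x$ whose quality depends on the solution of a second optimization problem \citep{franceschi}. This leads to the bilevel problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^p}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\argmin_{y\in\R^d}g(x,y),
\end{equation}
where $g$ is $\mu_g$-strongly convex in $y$ and $f$ need not be convex. The expensive part of the hypergradient $\nabla\Phi$ is the response Jacobian $\J_*=\partial y^*/\partial x$, which involves second derivatives of $g$.

The PZOBO algorithm of \citet{sow} avoids these derivatives. It approximates $y^*(x)$ by the output $y^N(x)$ of $N$ gradient steps of size $\alpha$, and takes random finite differences of $y^N$. Their main theorem bounds the average of $\E\|\nabla\Phi(x_k)\|^2$ over $K$ outer iterations by $\cO(p/\sqrt K+(1-\alpha\mu_g)^N)$. A second theorem treats the stochastic version PZOBO-S, where inner batches of size $S$ add a term $1/\sqrt S$.

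The original analysis has four propositions and nine lemmas, and involves four tasks. (a) It shows that $\J_N=\partial y^N/\partial x$ is Lipschitz, by expanding it as a sum of matrix products. (b) It bounds $\J_N-\J_*$, using an estimate of \citet{ji} for PZOBO and a separate random matrix recursion for PZOBO-S. (c) It applies the Gaussian smoothing estimates of \citet{nesterov} to each coordinate of $y^N$. (d) It takes the smoothness of $\Phi$ from the implicit differentiation analysis of \citet{gw}.

\begin{itemize}
\item We reduce (a) to a one-step induction, replace (c) by Taylor's formula, and replace both (b) and (d) by an inequality of \citet{landau} whose proof takes one line. The unrolled objective $\Phi_N(x)=\E f(x,y^N(x))$ has an $\ell$-Lipschitz gradient, with $\ell$ independent of $N$. Landau's inequality passes this property to $\Phi$ and gives
\[
\|\nabla\Phi_N(x)-\nabla\Phi(x)\|^2\le 8\ell\,\sup|\Phi_N-\Phi|
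=\cO\Big((1-\alpha\mu_g)^N+\frac1{\sqrt S}\Big).
\]
The last estimate is the usual error bound for the inner iterates, and it is exactly the term that the theorems require. The matrix $\J_*$ never enters the proof. No Hessian is inverted, and no variance of a sampled Hessian is estimated.

\item A single argument proves both theorems, using only calculus and elementary probability. It allows any number of Gaussian directions and any outer batch size. It also allows a finite-difference parameter of order $1/(pK^{1/4})$, where the original statements require order $1/\sqrt{Kdp^3}$.
\end{itemize}

\subsection{Related Work}

\textbf{Hessian-free bilevel optimization.}
The algorithms and the rates studied here are due to \citet{sow}. So is the Lipschitz bound on $\J_N$ in Proposition~\ref{prop:smooth}, which we reprove in operator norm. Later work develops first-order methods \citep{kwon,yang}, fully zeroth-order methods \citep{aghasi,rando}, and finite differences of black-box responses \citep{jiang,qiu}. Those papers analyze other algorithms. This paper leaves PZOBO and PZOBO-S unchanged and simplifies their analysis.

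\medskip\noindent\textbf{Unrolled objectives.}
Treating a truncated inner solver as part of the objective is a standard viewpoint \citep{domke,franceschi}. Two uses of it are close to ours. \citet{shen} analyze a random-direction method on the unrolled objective and derive its smoothness from the Jacobian recursion. For deterministic inner solvers and exact outer gradients, \citet{zhang} show that strong convexity gives smoothness independent of the depth, and that stationarity transfers to $\Phi$. The convergence of unrolled derivatives is usually proved by a recursion for their error \citep{grazzi,ji,iutzeler}. This paper deduces it from function values. To our knowledge, that step is new in the analysis of PZOBO and PZOBO-S.

\medskip\noindent\textbf{Zeroth-order and biased gradient methods.}
The Taylor expansion of a Gaussian finite difference goes back at least to \citet{nesterov}. Our last step is the descent argument of \citet{gl}, with the bias entering through its square as in \citet{as}. We include both calculations.

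\section{Algorithms}

\subsection{The Bilevel Optimizers}

We describe the two algorithms of \citet{sow} in a common notation.

\medskip\noindent\textbf{PZOBO-S.}
Here $f$ and $g$ are averages of finitely many functions $F(\cdot;\xi)$ and $G(\cdot;\zeta)$. An outer iteration draws $N$ uniform inner batches of size $S$, one uniform outer batch of size $D_f$, and vectors $u_1,\dots,u_Q\sim\mathcal N(0,I_p)$. These draws are independent of each other and of the past. Let $g_t$ be the average of $G$ over inner batch $t$, and let $\hat f$ be the average of $F$ over the outer batch. The inner path is
\begin{equation}\label{eq:inner}
y^0(x)=y_0,\qquad y^{t+1}(x)=y^t(x)-\alpha\nabla_y g_t(x,y^t(x)),\qquad 0\le t<N.
\end{equation}
For parameters $\beta,\mu>0$, the outer update is $x_{k+1}=x_k-\beta\hg(x_k)$, where
\begin{equation}\label{eq:estimator}
\hg(x)=\nabla_x\hat f(x,y^N(x))
+\frac1Q\sum_{j=1}^Q\Big\langle\frac{y^N(x+\mu u_j)-y^N(x)}{\mu},\,\nabla_y\hat f(x,y^N(x))\Big\rangle u_j .
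\end{equation}
All $Q+1$ paths in \eqref{eq:estimator} use the same inner batches.

\medskip\noindent\textbf{PZOBO.}
This is the same iteration with $g_t=g$ and $\hat f=f$. It needs no finite-sum structure.

\subsection{The Unrolled Objective}

Both algorithms restart from $y_0$ at each outer iteration. We can therefore compare every iteration with the same deterministic function,
\begin{equation}\label{eq:unrolled}
\Phi_N(x):=\E f(x,y^N(x)).
\end{equation}
The expectation is a finite average over the inner batches, so it commutes with differentiation. For PZOBO it has a single term.

\section{Main Theoretical Results}

\subsection{Technical Assumptions}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. A map is \emph{$\lambda$-smooth} if it is differentiable and its derivative is $\lambda$-Lipschitz.

\begin{assum}\label{as:convex}
For each $x$, the function $g(x,\cdot)$ is $\mu_g$-strongly convex.
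\end{assum}
\begin{assum}\label{as:inner}
As functions of $(x,y)$, $g$ is $L_g$-smooth, $\nabla_y^2g$ is $\rho$-Lipschitz, and the $d\times p$ matrix $\nabla_x\nabla_y g$ is $\tau$-Lipschitz.
\end{assum}
\begin{assum}\label{as:outer}
As a function of $(x,y)$, $f$ is $M$-Lipschitz and $L_f$-smooth.
\end{assum}
\begin{assum}[PZOBO-S only]\label{as:noise}
Every $G(\cdot;\zeta)$ and $F(\cdot;\xi)$ satisfies the conditions above, and $\E_\zeta\|\nabla G(x,y;\zeta)-\nabla g(x,y)\|^2\le\sigma^2$ for all $(x,y)$.
\end{assum}

These are the assumptions of \citet{sow}, except that they impose the two matrix conditions in the larger Frobenius norm. They also take $y^*$ to be bounded (at the start of their Appendix~D), and their formal bounds contain the initial gap. Accordingly, we treat
\[
D:=\sup_x\|y_0-y^*(x)\|\qquad\text{and}\qquad\Delta:=\Phi(x_0)-\inf_x\Phi(x)
\]
as finite problem constants. Appendix~\ref{app:example} shows that the dependence on $D$ cannot simply be omitted.

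Put $L=\max\{L_f,L_g\}$. Throughout, the inner stepsize satisfies
\begin{equation}\label{eq:alpha}
0<\alpha\le\frac{2}{L+\mu_g}.
\end{equation}
Since $\mu_g\le L$, this covers both original choices, $\alpha\le1/L$ for PZOBO and $\alpha=2/(L+\mu_g)$ for PZOBO-S. Define
\[
q=1-\alpha\mu_g\in[0,1),\qquad \kappa=\frac L{\mu_g},\qquad
L_\J=\frac{(1+\kappa)(\tau+\rho\kappa)}{\mu_g},\qquad
\ell=L(1+\kappa)^2+ML_\J .
\]

\subsection{Convergence Analysis for PZOBO}

The next three propositions hold for both algorithms under the assumptions above. For PZOBO, read $\sigma=0$ and $S=1$. All proofs are in Appendix~\ref{app:proofs}. We begin with smoothness bounds that do not depend on $N$.

\begin{proposition}\label{prop:smooth}
For every $N$ and every choice of batches, $y^N$ is $L_\J$-smooth and its Jacobian satisfies $\|\J_N\|\le\kappa$. The function $\Phi_N$ is $\ell$-smooth.
\end{proposition}

The second proposition is the central step. It passes from values to gradients.

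\begin{proposition}\label{prop:close}
Let $\varepsilon_N=M\big(Dq^N+\sigma/\sqrt{\mu_gLS}\big)$. The function $\Phi$ is $\ell$-smooth, and for every $x$,
\[
|\Phi_N(x)-\Phi(x)|\le\varepsilon_N,\qquad
\|\nabla\Phi_N(x)-\nabla\Phi(x)\|^2\le8\ell\varepsilon_N .
\]
\end{proposition}

It remains to compare the estimator with $\nabla\Phi_N$. This comparison does not involve $y^*$.

\begin{proposition}\label{prop:estimator}
Let $r=2ML_\J\,\mu p^{3/2}$ and $V=M^2\big((1+\kappa)^2+\kappa^2(p+1)/Q\big)$. For every $x$,
\[
\|\E\hg(x)-\nabla\Phi_N(x)\|\le r,\qquad \E\|\hg(x)\|^2\le2(V+r^2).
\]
\end{proposition}

A descent argument now gives the main theorem. Constants hidden in $\cO(\cdot)$ depend only on $\mu_g,L,\rho,\tau,M,\sigma,D,\Delta$ and on the constants in the choices of $\beta$ and $\mu$. In particular, they do not depend on $p$, $d$ or $\alpha$.

\begin{theorem}[Convergence of PZOBO]\label{thm:det}
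Under Assumptions~\ref{as:convex}--\ref{as:outer} and \eqref{eq:alpha}, for all $\beta,\mu>0$ and $K,N,Q\ge1$, PZOBO satisfies
\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Phi(x_k)\|^2
\le\frac{2\Delta}{\beta K}+2\ell\beta(V+r^2)+2r^2+16\ell\varepsilon_N,
\end{equation}
with $\varepsilon_N=MDq^N$. If $\beta=c/\sqrt K$ for a constant $c>0$ and $\mu=\cO(1/(pK^{1/4}))$, then
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Phi(x_k)\|^2=\cO\Big(\frac p{\sqrt K}+(1-\alpha\mu_g)^N\Big).
\]
\end{theorem}

Theorem~\ref{thm:det} contains Theorem~1 of \citet{sow}. Their formal statement takes $\beta=c/\sqrt K$ for a particular $c$. Their choice of $\mu$ is allowed because $1/\sqrt{Kdp^3}\le1/(pK^{1/4})$. Their left side is ours multiplied by $1-1/\sqrt K\le1$.

The proof also settles two details of the original argument. There the bias enters to the first power and is bounded at order $q^{N/2}$ (their Theorem~3 and Lemma~8), which as written gives $q^{N/2}$ in place of the stated $q^N$. Also, their Lemmas~4 and~5 use $\|\nabla_x\nabla_yg\|_F\le L$, whereas smoothness gives this bound only in operator norm. We obtain $q^N$ and use only operator norms.

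\subsection{Convergence Analysis for PZOBO-S}

Sampling changes only the value of $\varepsilon_N$, so the stochastic case needs no further estimate.

\begin{theorem}[Convergence of PZOBO-S]\label{thm:sto}
Under Assumptions~\ref{as:convex}--\ref{as:noise} and \eqref{eq:alpha}, for all $\beta,\mu>0$ and $K,N,Q,S,D_f\ge1$, PZOBO-S satisfies \eqref{eq:main} with $\varepsilon_N=M\big(Dq^N+\sigma/\sqrt{\mu_gLS}\big)$. If $\beta=c/\sqrt K$ for a constant $c>0$ and $\mu=\cO(1/(pK^{1/4}))$, then
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Phi(x_k)\|^2=\cO\Big(\frac p{\sqrt K}+(1-\alpha\mu_g)^N+\frac1{\sqrt S}\Big).
\]
\end{theorem}

By the same comparison of parameters, Theorem~\ref{thm:sto} contains Theorem~2 of \citet{sow}.

\section{Conclusion}

We proved the convergence theorems for PZOBO and PZOBO-S from two properties of the inner solver: its output has a bounded Lipschitz Jacobian, and it is close to $y^*$ in mean. Landau's inequality then supplies the accuracy of the gradients. This step costs a square root, and tracking derivatives directly can give sharper hypergradient errors \citep{grazzi}. The two theorems do not need that extra accuracy.

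\newpage
\appendix
\noindent\textbf{\Large Supplementary Material}

\section{Supporting Technical Lemma}

We use two elementary bounds. First, Taylor's formula for a scalar- or vector-valued $\lambda$-smooth map $h$, with derivative $\partial h$, gives
\begin{equation}\label{eq:taylor}
\|h(x+z)-h(x)-\partial h(x)z\|\le\tfrac\lambda2\|z\|^2 .
\end{equation}
Second, \eqref{eq:alpha} says that $\alpha L\le1+q$. Hence $[1-\alpha L,\,1-\alpha\mu_g]\subseteq[-q,q]$, and
\begin{equation}\label{eq:contract}
\|I-\alpha H\|\le q\qquad\text{for every symmetric $H$ with }\mu_gI\preceq H\preceq LI .
\end{equation}

\begin{lemma}[Landau's inequality]\label{lem:landau}
If $h_1,h_2:\R^p\to\R$ are $\ell$-smooth and $|h_1-h_2|\le\varepsilon$ everywhere, then $\|\nabla h_1-\nabla h_2\|^2\le8\ell\varepsilon$ everywhere. Consequently, a uniform limit of $\ell$-smooth functions on $\R^p$ is $\ell$-smooth.
\end{lemma}

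\begin{proof}
The function $h=h_1-h_2$ is $2\ell$-smooth, so \eqref{eq:taylor} gives
\[
-\varepsilon\le h\Big(x-\frac{\nabla h(x)}{2\ell}\Big)\le h(x)-\frac{\|\nabla h(x)\|^2}{4\ell}\le\varepsilon-\frac{\|\nabla h(x)\|^2}{4\ell}.
\]
This proves the inequality. It follows that the gradients of a uniformly convergent sequence of $\ell$-smooth functions are uniformly Cauchy. Their limit is therefore the gradient of the limit function, and it is $\ell$-Lipschitz.
\end{proof}

\section{Proofs for Deterministic and Stochastic Bilevel Optimization}\label{app:proofs}

Assumptions~\ref{as:convex}--\ref{as:outer} are preserved by averaging, so they hold for every $g_t$ and $\hat f$.

\subsection{Proof of Proposition~\ref{prop:smooth}}

Fix the batches and put $w_t(x)=(x,y^t(x))$. Differentiating \eqref{eq:inner} gives $\J_0=0$ and
\[
\J_{t+1}=(I-\alpha H_t)\J_t-\alpha B_t,\qquad
H_t=\nabla_y^2g_t(w_t),\quad B_t=\nabla_x\nabla_yg_t(w_t).
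\]
Suppose inductively that $\|\J_t\|\le\kappa$ and that $\J_t$ is $L_\J$-Lipschitz. Then $w_t$ is $(1+\kappa)$-Lipschitz. By \eqref{eq:contract} and $\|B_t\|\le L$, we have $\|\J_{t+1}\|\le q\kappa+\alpha L=\kappa$. With primes denoting evaluation at $x'$,
\begin{align*}
\|\J_{t+1}-\J_{t+1}'\|
&\le q\|\J_t-\J_t'\|+\alpha\|H_t-H_t'\|\,\|\J_t'\|+\alpha\|B_t-B_t'\|\\
&\le\big(qL_\J+\alpha(\rho\kappa+\tau)(1+\kappa)\big)\|x-x'\|=L_\J\|x-x'\|.
\end{align*}
This completes the induction.

The gradient of $f\circ w_N$ is $(\partial w_N)^\top\nabla f(w_N)$. The first factor is bounded by $1+\kappa$ and is $L_\J$-Lipschitz. The second is bounded by $M$ and is $L(1+\kappa)$-Lipschitz. Thus $f\circ w_N$ is $\ell$-smooth, and so is its average $\Phi_N$. \qed

\subsection{Proof of Proposition~\ref{prop:close}}

Fix $x$ and omit it from $y^t$ and $y^*$. By \eqref{eq:contract}, the map $T(y)=y-\alpha\nabla_yg(x,y)$ is $q$-Lipschitz, and it fixes $y^*$. Given $y^t$, the sampling error $y^{t+1}-T(y^t)$ has mean zero and second moment at most $\alpha^2\sigma^2/S$. Hence
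\[
\E\|y^{t+1}-y^*\|^2\le q^2\,\E\|y^t-y^*\|^2+\alpha^2\sigma^2/S .
\]
Since $1-q^2=\alpha\mu_g(1+q)\ge\alpha^2\mu_gL$, iterating gives $\E\|y^N-y^*\|^2\le q^{2N}D^2+\sigma^2/(\mu_gLS)$. Therefore
\begin{equation}\label{eq:values}
|\Phi_N(x)-\Phi(x)|\le M\,\E\|y^N-y^*\|\le\varepsilon_N\qquad\text{for every }x.
\end{equation}

Apply \eqref{eq:values} first to the full-gradient paths $g_t=g$, for which $\sigma=0$. Their unrolled objectives are $\ell$-smooth and converge uniformly to $\Phi$ as $N\to\infty$. By Lemma~\ref{lem:landau}, $\Phi$ is $\ell$-smooth. For either algorithm, we may now apply Lemma~\ref{lem:landau} to $\Phi_N$ and $\Phi$, which gives $\|\nabla\Phi_N-\nabla\Phi\|^2\le8\ell\varepsilon_N$. \qed

\subsection{Proof of Proposition~\ref{prop:estimator}}

Fix $x$ and condition on all batches. Write $(a,v)=\nabla\hat f(x,y^N(x))$ and $b=\J_N(x)^\top v$, so that $\|a\|,\|v\|\le M$ and $\|b\|\le\kappa M$. Applying \eqref{eq:taylor} to $y^N$ in \eqref{eq:estimator} gives
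\[
\hg(x)=U+R,\qquad U=a+\frac1Q\sum_{j=1}^Q\langle b,u_j\rangle u_j,\qquad
\|R\|\le\frac{ML_\J\mu}{2}\cdot\frac1Q\sum_{j=1}^Q\|u_j\|^3 .
\]
A standard Gaussian vector $u\in\R^p$ has the moments
\[
\E[\langle b,u\rangle u]=b,\qquad
\E[\langle b,u\rangle^2\|u\|^2]=(p+2)\|b\|^2,\qquad
\E\|u\|^6=p(p+2)(p+4)\le16p^3 .
\]
Let $\E_u$ denote expectation over the $u_j$. Independence, together with Jensen's inequality for $R$, yields
\[
\E_uU=a+b,\qquad \E_u\|U\|^2=\|a+b\|^2+\frac{p+1}{Q}\|b\|^2\le V,\qquad \E_u\|R\|^2\le r^2 .
\]
By the chain rule, $a+b$ is the gradient of $x\mapsto\hat f(x,y^N(x))$. The outer batch is independent of the inner ones, so this function averages to $\Phi_N$. Hence $\E U=\nabla\Phi_N(x)$. The two claims follow from $\|\E R\|\le r$ and $\|U+R\|^2\le2\|U\|^2+2\|R\|^2$. \qed

\subsection{Proof of Theorems~\ref{thm:det} and~\ref{thm:sto}}

Let $m_k=\E[\hg(x_k)\mid x_k]$. The draws at iteration $k$ are independent of $x_k$, so Propositions~\ref{prop:close} and~\ref{prop:estimator} give
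\[
2\langle\nabla\Phi(x_k),m_k\rangle
\ge\|\nabla\Phi(x_k)\|^2-\|m_k-\nabla\Phi(x_k)\|^2
\ge\|\nabla\Phi(x_k)\|^2-2r^2-16\ell\varepsilon_N .
\]
By \eqref{eq:taylor} for $\Phi$ and the second-moment bound of Proposition~\ref{prop:estimator},
\begin{align*}
\E[\Phi(x_{k+1})\mid x_k]
&\le\Phi(x_k)-\beta\langle\nabla\Phi(x_k),m_k\rangle+\ell\beta^2(V+r^2)\\
&\le\Phi(x_k)-\frac\beta2\Big(\|\nabla\Phi(x_k)\|^2-2r^2-16\ell\varepsilon_N-2\ell\beta(V+r^2)\Big).
\end{align*}
All terms are integrable, because $\Phi$ is smooth and the updates have bounded second moments. Take expectations, sum over $0\le k<K$, and use $\Phi(x_0)-\E\Phi(x_K)\le\Delta$. Dividing by $\beta K/2$ proves \eqref{eq:main}.

Finally, $V=\cO(p)$ for every $Q\ge1$, and $\mu=\cO(1/(pK^{1/4}))$ gives $r^2=\cO(p/\sqrt K)$. With $\beta=c/\sqrt K$, the first three terms of \eqref{eq:main} are $\cO(p/\sqrt K)$. The last term is $\cO(q^N)$ for PZOBO and $\cO(q^N+1/\sqrt S)$ for PZOBO-S. \qed

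\section{The Role of the Constant $D$}\label{app:example}

This example is not used in the proofs. Take $p=d=1$, $f(x,y)=\sin y$, $g(x,y)=\frac12(y-x)^2$, $y_0=0$ and $\alpha=1/L=1/2$. Then $\Phi(x)=\sin x$ and $y^N(x)=(1-2^{-N})x$. Given $N\ge1$, start at $x_0=2^{N-1}\pi$, so that $\Delta=1$. Since $y^N(x_0)=x_0-\pi/2$, we have $\nabla f(x_0,y^N(x_0))=0$, and PZOBO never moves. Yet $|\Phi'(x_0)|=1$, so the left side of \eqref{eq:main} equals $1$ however large $K$ and $N$ are. The constants in Assumptions~\ref{as:convex}--\ref{as:outer} and the gap $\Delta$ therefore do not suffice for the rate. Some control of $\|y_0-y^*(x)\|$ is needed, such as the bound on $y^*$ adopted by \citet{sow}.

\end{document}
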